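# The Hiring Feedback Loop Beyond Gaussian Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm whose accuracy in evaluating a group of applicants depends on how many of them it has recently hired. For normally distributed skill, Baek and Makhdoumi (2025) proved that this feedback has at most one stable steady state with positive hiring, and that a threshold on the initial noise determines whether a group reaches it. We prove the same conclusion for every log-concave skill distribution and a broad class of learning curves, provided the noise variance falls no faster than the parametric rate $1/n$ in the number of hires. Up to the rate $1/n^2$, the number of steady states is unchanged and every trajectory converges, and the full threshold rule holds if skill is also symmetric. We then show that restrictions of both kinds are needed. With exponential skill and the rate $1/n^6$, a nearly perfect initial evaluation can lead to exclusion. Without log-concavity there can be arbitrarily many stable steady states. Finally, at the rate $1/n^b$, exclusion is a stable outcome whenever the upper tail of skill has a finite moment of order $1+2/b$, and this order is sharp.

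## 1. Introduction

A firm that trains its screening tools on recent hires learns the most about the groups it already employs. When it knows little about a group, it discounts strong applications from that group, hires fewer of its members, and has less data in the following year.

Baek and Makhdoumi (2025) formalized this mechanism in a dynamic version of the model of Phelps (1972). Their main theorem shows that, unless the hiring bar is too high, there is exactly one stable steady state with positive hiring. A group reaches it if its initial evaluation noise is below a threshold, and is eventually excluded if the noise is above it. Their recommendations on interventions rest on this threshold rule.

That theorem assumes normally distributed skill, which gives the hiring rate a closed form. In applications, skill may be bounded, skewed, or truncated by earlier screening. The firm's inference is then nonlinear, and better evaluation can even lower the hiring rate. We ask whether the threshold rule survives.

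**Model summary.** A firm observes each applicant's skill with Gaussian error and hires those whose expected skill clears a fixed bar. The mass $n$ of hires determines the next error variance through a learning curve. We allow a general skill distribution and a general learning curve. The steepness of the curve is measured by an exponent $b$, and the leading example is the curve $n^{-b}$.

### 1.1. Summary of Results

**Log-concave skill.** For $b\le1$, the entire conclusion of the Baek–Makhdoumi theorem holds for every log-concave skill distribution (Theorem 1). No symmetry or smoothness is required. For $b\le2$, the number and stability of the steady states are the same, and all trajectories converge. The threshold rule then holds in full for symmetric distributions. For asymmetric ones, it holds for all groups that start with at least the noise of the stable active state. The proof also recovers the normal case for every $b$.

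**Limits of the threshold rule.** The rule fails for a log-concave distribution at every $b\ge6$ (Proposition 1). At every $b<2$, a finitely supported distribution can have arbitrarily many stable steady states (Proposition 2).

**Heavy tails.** Under the curve $n^{-b}$, a group with high enough initial noise is excluded whenever the positive part of skill has a finite moment of order $1+2/b$. Under a Pareto tail of any smaller index, no group's hiring rate converges to zero (Theorem 2).

### 1.2. Implications

**Interventions.** At the parametric learning rate, the case for a short, large intervention requires only that skill be log-concave. There is a single critical hiring rate, and exceeding it for one round has a permanent effect.

**Rare, highly skilled applicants.** The shape of the upper tail can change this advice. Separated tiers of skill create intermediate steady states in which a group can remain after an intervention. A sufficiently heavy tail prevents exclusion without any intervention.

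### 1.3. Related Literature

**Relation to the Baek–Makhdoumi model.** The model and the Gaussian threshold theorem are due to Baek and Makhdoumi (2025). They also study competition, effort, longer memory and other update rules, all with normal skill. We are not aware of an earlier count of the steady states for non-normal skill.

**Information and discrimination.** Aigner and Cain (1977), Cornell and Welch (1996) and Emelianov et al. (2022) study exogenous differences in signal quality. Chambers and Echenique (2021) allow general information structures in a static setting. Bardhi et al. (2020), Lepage (2020) and Komiyama and Noda (2024) obtain lasting disparities from employer learning. Information accumulates in those models, whereas here it must be renewed.

**Log-concave distributions.** Our proof adapts several known tools. Differentiating posterior moments in Gaussian noise is standard; see Dytso et al. (2021). We bound these moments through a differential inequality for the Stein kernel. This is a one-dimensional version, with a curvature term, of the moment-measure method of Klartag (2014), Fathi (2019) and Chen and Klartag (2026). We combine it with the $L^2$ method for variance bounds (Cordero-Erausquin et al. 2004) and the weighted inequality of Cacoullos (1982). The device of weighting two independent copies by their squared difference comes from Heine's formula for orthogonal polynomials (Szegő 1975).

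Section 2 defines the model, Section 3 states the main theorem, and Section 4 examines its assumptions. Section 5 concludes. Proofs are in the appendices.

## 2. Model

Each period brings a mass $P>0$ of applicants from one group. Skill $S$ is integrable, with $\mathbb E S=0$. We call $S$ *log-concave* if it has a log-concave density. Examples include the centered normal, uniform, logistic, Laplace, exponential and Gumbel distributions.

**Observation and hiring rule.** In period $t$ the firm sees $O=S+\sigma_tG$, where $G$ is an independent standard normal. It hires when $\mathbb E[S\mid O]>\tau$, for a fixed $\tau>0$. The hiring rate is $q_t=\Pr(\mathbb E[S\mid O]>\tau)$.

**Noise dynamics.** The variance evolves as
$$\sigma_{t+1}^2=L(Pq_t).$$
The *learning curve* $L:(0,\infty)\to(0,\infty)$ is continuously differentiable. We assume that its elasticity $\epsilon(n)=-nL'(n)/L(n)$ is positive and nonincreasing, and we call $b=\sup_n\epsilon(n)$ its *exponent*. These assumptions imply $L(n)\to\infty$ as $n\to0$, and we set $L(0)=\infty$.

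**Initialization and steady states.** The process starts from any $\sigma_1^2\in(0,\infty)$. An *active* steady state is a finite fixed point of the update. It is *stable* if all nearby initial variances converge to it. The process converges to the *inactive* state if $\sigma_t^2\to\infty$, or equivalently $q_t\to0$.

### 2.1. Discussion of Dynamics

Baek and Makhdoumi take $S\sim\mathcal N(0,1)$ and $L(n)=n^{-b}$. The exponent $b=1$ is the usual rate for the variance of an estimator, and $b<1$ describes slower learning. Our assumptions also cover
$$L(n)=c_0+\sum_{i=1}^k c_in^{-b_i},\qquad c_0\ge0,\quad c_i,b_i>0,$$
whose exponent is $\max_i b_i$. This allows an irreducible error together with several errors that are learned at different speeds.

## 3. Steady State Convergence Analysis

If $\Pr(S>\tau)=0$, nobody is ever hired, so suppose $\Pr(S>\tau)>0$. We measure evaluation ability by $x=-\log\sigma$. Let $Q(x)$ be the hiring rate, and let $\eta(x)=Q'(x)/Q(x)$ be its elasticity with respect to $1/\sigma$. Then $x_{t+1}=F(x_t)$, where
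$$F(x)=-\tfrac12\log L(PQ(x)),\qquad F'(x)=\tfrac12\,\epsilon(PQ(x))\,\eta(x).\tag{1}$$

For log-concave skill, neither $Q$ nor $\eta$ need be monotone. The next lemma shows that $\eta$ is decreasing wherever it is large enough to matter.

**Lemma 1.** *Let $S$ be log-concave, with $\Pr(S>\tau)>0$.*

*(a) We have $\eta>-1$ everywhere, and $\eta(x)\to\infty$ as $x\to-\infty$.*

*(b) If $\eta(x)\ge1$, then $\eta'(x)<0$.*

*(c) If $\eta(x_0)\ge2$, then $Q(x)>Q(x_0)$ for all $x>x_0$.*

*(d) If $S$ is symmetric, then $Q$ is nondecreasing. If $S$ is normal, then $\eta>0$ and $\eta'<0$ everywhere.*

Part (b) is the main step. We express $\eta'$ using the first five posterior moments of the applicant who is exactly at the hiring bar. We then rewrite the fifth-order term through the third moment of an auxiliary log-concave variable, which can be bounded uniformly. The lemma leads to our main result.

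**Theorem 1.** *Suppose that $S$ is log-concave and $b\le2$, or that $S$ is normal and $b$ is arbitrary. For every $P>0$ there is a $\bar\tau\in(0,\infty)$ with the following properties.*

*(i) If $\tau>\bar\tau$, every trajectory converges to the inactive state.*

*(ii) If $\tau<\bar\tau$, there are exactly two active steady states $\sigma_*^2<\bar\sigma^2$. The first is stable and the second is not. Every trajectory converges to one of them or to the inactive state. Initial variances above $\bar\sigma^2$ lead to the inactive state, and those in $(\sigma_*^4/\bar\sigma^2,\ \bar\sigma^2)$ lead to $\sigma_*^2$.*

*(iii) If $\tau<\bar\tau$, and either $b\le1$ or $S$ is symmetric, then every initial variance below $\bar\sigma^2$ leads to $\sigma_*^2$.*

Theorem 1 of Baek and Makhdoumi (2025) is the case of normal $S$ and $L(n)=n^{-b}$. Part (iii) needs a separate argument because $F$ may decrease. One must rule out that a very accurately evaluated group is hired so little that it crosses the threshold in the next round.

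### 3.1. Interventions and Group Size

In the setting of Theorem 1(iii), let $\bar q$ be the hiring rate at variance $\bar\sigma^2$.

**Corollary 1.** *An intervention that sets the hiring rate for finitely many rounds leads to $\sigma_*^2$ if and only if the rate in its last round exceeds $\bar q$. As $P$ increases, $\bar\sigma^2$ increases, while $\sigma_*^2$ and $\bar q$ decrease.*

Thus a smaller group needs a proportionally larger intervention.

## 4. Extensions

We now examine the assumptions of Theorem 1. Throughout this section, $L(n)=n^{-b}$.

### 4.1. What If the Firm Learns Much Faster?

The Gaussian theorem holds for every $b$. Its log-concave counterpart cannot.

**Proposition 1.** *Let $S+1$ be exponential with mean one.*

*(i) For every $b\ge6$, there are $P,\tau>0$ such that a stable active steady state exists, but every sufficiently small initial variance leads to the inactive state.*

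*(ii) For all sufficiently large $b$, there are $P,\tau>0$ with at least four active steady states.*

In this example the bar is just above the mean. A firm with moderate noise hires almost half of the applicants, while a perfectly informed firm hires a fraction below $1/e$. A steep learning curve turns this drop into a collapse.

### 4.2. What If Skill Is Not Log-Concave?

**Proposition 2.** *For every $b\in(0,2)$, $P,\tau>0$ and $k\ge1$, there is a finitely supported skill distribution with mean zero and at least $k$ stable active steady states.*

The construction adds increasingly rare tiers of increasingly skilled applicants. Each tier supplies enough data for the firm to keep recognizing it.

### 4.3. What If Skill Has a Heavy Tail?

The last result makes no assumption on the shape of the distribution. Write $S_+=\max(S,0)$.

**Theorem 2.** *Let $b,P,\tau>0$.*

*(i) If $\mathbb E[S_+^{1+2/b}]<\infty$, every sufficiently large initial variance leads to the inactive state.*

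*(ii) If $\Pr(S>s)\sim Cs^{-\alpha}$ as $s\to\infty$, where $C>0$ and $1<\alpha<1+2/b$, then no trajectory converges to the inactive state.*

At the parametric rate $b=1$, a finite third moment therefore guarantees that exclusion is a stable outcome, and no lower moment does.

## 5. Conclusion

At learning rates up to the parametric one, the threshold rule for the hiring feedback loop holds for all log-concave skill distributions. It can fail when learning is very fast, when skill has separated tiers, or when the upper tail is heavy.

Two gaps remain. We have not found the largest exponent for which the full rule holds over all log-concave distributions; our results place it between $1$ and $6$. For asymmetric skill and $1<b\le2$, we show that initial variances at or below $\sigma_*^4/\bar\sigma^2$ converge, but we do not identify their limit.

## Appendix A: Proofs for Section 3

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $h=\phi/\bar\Phi$. Since $\operatorname{Var}(G\mid G>z)=1-h(z)(h(z)-z)$, we have $h(z)(h(z)-z)<1$.

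We use two published results.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- If a random vector $X$ has an even log-concave density and $0<q<1/2$, then the upper $q$-quantile of $\langle\theta,X\rangle$ is a convex function of $\theta$. This is the floating body theorem of Ball and of Meyer and Reisner (1991); see Bobkov (2010) for measures. We need it only for the symmetric case of Lemma 1(d).

### A.1. The Marginal Applicant

This subsection applies to any skill distribution with $\Pr(S>\tau)>0$. Put $Y=S-\tau$ and
$$I_k(x,c)=\mathbb E\left[(e^xY)^k\exp\left(ce^xY-\tfrac12e^{2x}Y^2\right)\right].$$
The integrands and their derivatives are bounded, locally uniformly in $(x,c)$. Hence the $I_k$ are smooth, and
$$\partial_cI_k=I_{k+1},\qquad \partial_xI_k=kI_k+cI_{k+1}-I_{k+2}.$$

The normalized observation $(O-\tau)/\sigma=e^xY+G$ has density $\phi(c)I_0(x,c)$. When it equals $c$, the posterior mean of $e^xY$ is $I_1/I_0$. This is strictly increasing in $c$, because its derivative is the posterior variance. Since $Y$ takes both signs, it has a unique zero $z=z(x)$, which is smooth in $x$. Thus
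$$Q(x)=\mathbb E\,\Phi(e^xY-z).$$

Let $Z=I_0(x,z)$, and let $W$ have the posterior law of $e^xY$ at $c=z$. Its moments are $m_k=I_k(x,z)/Z$, with $m_1=0$. Define
$$v=m_2,\qquad r=\frac{m_3}{v},\qquad K=\frac{m_5-2rm_4+r^2m_3}{v},\tag{2}$$
and put $d=z-r$ and $H=Z\phi(z)/Q$.

**Lemma 2.** *With primes denoting derivatives in $x$,*
$$z'=-d,\qquad Z'=-vZ,\qquad Q'=Z\phi(z)d,\qquad \eta=Hd,$$
*and*
$$\eta'=H\left[K-r-(1+v)d-d^2(H-z)\right].\tag{3}$$

*Proof.* Differentiating $I_1(x,z(x))=0$ gives $(z+z')I_2=I_3$, so $z'=r-z=-d$. The total derivative of $I_k(x,z(x))$ is therefore $kI_k+rI_{k+1}-I_{k+2}$. Taking $k=0$ gives $Z'=-vZ$. Taking $k=2,3$ gives
$$r'=\frac{3m_3+rm_4-m_5-r(2v+rm_3-m_4)}{v}=r-K.$$
Next,
$$Q'=\mathbb E[(e^xY-z')\phi(e^xY-z)]=\phi(z)(I_1-z'I_0)=Z\phi(z)d,$$
so $\eta=Hd$. Finally, $H'/H=-v+zd-Hd$ and $d'=-d+K-r$, which give (3). ∎

### A.2. Moment Inequalities

Call a random variable *strongly log-concave* if its density is $e^{-w^2/2-V(w)}$ for a convex $V:\mathbb R\to(-\infty,\infty]$. Translations and exponential tilts preserve this property. If $S$ is log-concave, the variable $W$ of Section A.1 is strongly log-concave.

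In the next two lemmas, $W$ is any strongly log-concave variable with mean zero. We use the notation (2) and put $\beta=m_4/v-v-r^2$.

**Lemma 3.** *We have*
$$v\le1,\qquad |r|\le\frac1{\sqrt2},\qquad |m_3|\le\frac13,\qquad \beta\le\frac23+\frac{16}9v-4vr^2.$$

*Proof.* We may assume that $V$ is smooth and is affine near each of $\pm\infty$. Indeed, $V$ is almost everywhere an increasing limit of maxima of finitely many affine functions. Mollify these maxima, then normalize and recenter the resulting densities. All moments converge by dominated convergence.

Write the density as $e^{-\Psi}$, so that $\Psi''\ge1$. For a polynomial $g$, let
$$\psi_g(w)=e^{\Psi(w)}\int_w^\infty\big(g(y)-\mathbb Eg(W)\big)e^{-\Psi(y)}\,dy.$$
This function and its derivatives grow at most polynomially, and $\Psi'\psi_g-\psi_g'=g-\mathbb Eg$. Multiply this equation, and then its derivative, by a smooth function $k$ with polynomially bounded derivatives. Integration by parts gives
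$$\operatorname{Cov}(g,k)=\mathbb E[\psi_gk'],\qquad \mathbb E[g'k]=\mathbb E[\Psi''\psi_gk+\psi_g'k'].\tag{4}$$
Here and below, functions inside expectations are evaluated at $W$.

Let $T=\psi_g$ for $g(w)=w$. This is the Stein kernel of $W$, and it is positive. The first identity in (4) reads $\mathbb E[Wk]=\mathbb E[Tk']$, so
$$\mathbb ET=v,\qquad m_3=2\mathbb E[WT]=2\mathbb E[TT'].$$
If $\Xi$ is a polynomial that is nonnegative on $(0,\infty)$, the second identity with $k=\Xi(T)$ gives
$$\mathbb E[\Xi'(T)T'^2]\le\mathbb E[\Xi(T)(1-T)].\tag{5}$$

*The first two bounds.* Taking $\Xi=1$ gives $v\le1$. Taking $\Xi(t)=t^2$ gives
$$\mathbb E[TT'^2]\le\tfrac12\mathbb E[T^2(1-T)]\le v/8.\tag{6}$$
By Cauchy–Schwarz, $m_3^2\le4\,\mathbb E[T]\,\mathbb E[TT'^2]\le v^2/2$.

*The third bound.* Take $\Xi(t)=t^3+2t^6$. From $2|TT'|\le\Xi'(T)T'^2+T^2/\Xi'(T)$ and (5),
$$|m_3|\le\mathbb E\left[T^3(1+2T^3)(1-T)+\frac1{3(1+4T^3)}\right].$$
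The integrand is at most $1/3$ provided that
$$(1-t)(1+6t^3+8t^6)\le4/3\qquad\text{for all }t>0.$$
For $t\le0.76$ we have $3t^2\le1+t$, and so $(1-t)(1+3t^3)\le1-t^3$. The left side is then at most
$$(1-t)(1+3t^3)^2\le(1-t^3)(1+3t^3)\le4/3.$$
For $t\ge0.76$, maximizing the three terms separately bounds it by
$$0.24+6\cdot\frac{3^3}{4^4}+8\cdot\frac{6^6}{7^7}<1.33.$$

*The fourth bound.* Let $\widetilde W$ be an independent copy of $W$. By Cauchy–Schwarz and (4),
$$\operatorname{Var}T\le\tfrac12\mathbb E\left[(W-\widetilde W)\int_{\widetilde W}^WT'(y)^2dy\right]=\operatorname{Cov}\left(W,\int_0^WT'(y)^2dy\right)=\mathbb E[TT'^2].$$
Thus (6) gives $\mathbb ET^2\le v^2+v/8$.

Now take $g(w)=w^2+cw$ and $\psi=\psi_g$. By (4),
$$\operatorname{Var}g=\mathbb E[\psi g']\ge\mathbb E[\psi^2+\psi'^2].$$
Since $\mathbb E[W\psi]=\mathbb E[T\psi']$, we also have
$$\operatorname{Var}g=\mathbb E\left[\left(\tfrac23W+c\right)\psi+\tfrac43T\psi'\right].$$
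Apply Cauchy–Schwarz to this expression and use the preceding inequality. The result is
$$\operatorname{Var}g\le\tfrac49v+c^2+\tfrac{16}9\mathbb ET^2\le c^2+\tfrac23v+\tfrac{16}9v^2.$$
On the other hand, $\operatorname{Var}g=v\big(\beta+(r+c)^2\big)\ge v(\beta+4rc)$. Choosing $c=2vr$ completes the proof. ∎

**Lemma 4.** *We have*
$$K-r\le\frac{2\sqrt2-r}{3}+\frac v2.$$

*Proof.* Take two independent copies $W_1,W_2$ of $W$, and reweight their joint law by $(W_1-W_2)^2/(2v)$. This gives a probability measure. Under it, expanding the products shows that $\Sigma=W_1+W_2$ has moments
$$\mathbb E\Sigma=r,\qquad \mathbb E\Sigma^2=\frac{m_4}v-v,\qquad \mathbb E\Sigma^3=\frac{m_5}v-2rv.$$
Therefore $\operatorname{Var}\Sigma=\beta$ and $\mathbb E[\Sigma(\Sigma-r)^2]=K$. With $\kappa=\mathbb E(\Sigma-r)^3$, we obtain
$$K-r=(\beta-1)r+\kappa.\tag{7}$$

The density of $\Sigma/\sqrt2$ is proportional to
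$$e^{-u^2/2}\int_0^\infty y^2\exp\left(-\frac{y^2}2-V\Big(\frac{u+y}{\sqrt2}\Big)-V\Big(\frac{u-y}{\sqrt2}\Big)\right)dy.$$
The integrand is jointly log-concave on $\{y>0\}$. By Prékopa's theorem, $\Sigma/\sqrt2$ is strongly log-concave. The second and third bounds of Lemma 3, applied to $(\Sigma-r)/\sqrt2$, give
$$|\kappa|\le\min\{\beta,\ 2\sqrt2/3\}.$$

If $r\ge0$, the fourth bound of Lemma 3 gives
$$(\beta-1)r\le-\frac r3+vr\left(\frac{16}9-4r^2\right)\le-\frac r3+\frac v2,$$
because $\max_{r\ge0}r(16/9-4r^2)=64/(81\sqrt3)<1/2$. If $r<0$ and $\beta\ge2/3$, then $(\beta-1)r\le-r/3$. In both cases, (7) and $\kappa\le2\sqrt2/3$ prove the claim.

If $r<0$ and $\beta<2/3$, use $\kappa\le\beta$ and $1+r>0$ to get $K-r\le\beta(1+r)-r\le(2-r)/3$. ∎

### A.3. Main Proofs

#### Proof of Lemma 1

Put $a=1/\sqrt2$, so that $|r|\le a$ at every $x$. We first bound $H$. Let $M(u)=\mathbb Ee^{uW}$. Integrating the density of the normalized observation over $(z,\infty)$ gives
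$$\frac1H=\int_0^\infty e^{-zu-u^2/2}M(u)\,du.$$
Jensen's inequality gives $M\ge1$. Every exponential tilt of $W$ has variance at most one by Lemma 3, so $(\log M)''\le1$ and $M(u)\le e^{u^2/2}$. It follows that
$$z\le H\le h(z),\qquad H(H-z)<1.\tag{8}$$

*Part (a).* For each fixed $c$, dominated convergence gives $e^{-x}I_1(x,c)\to-\tau$ as $x\to-\infty$. Hence $z\to\infty$. Once $z>a$, we have $\eta=Hd\ge z(z-a)$, so $\eta\to\infty$.

If $\eta<0$, then $z<r\le a$ and $-\eta\le H(a-z)$. For $z\ge0$, (8) gives $H<1+z$, so $-\eta<(1+z)(1-z)\le1$. For $z<0$ we have $H\le2\phi(z)$. The function $2\phi(z)(a-z)$ is maximized at $z=-a$, where it equals $2e^{-1/4}/\sqrt\pi<1$.

*Part (b).* Suppose $Hd\ge1$. Then $d>0$, and (8) gives
$$z>H-\frac1H\ge\frac1d-d.\tag{9}$$
Since $z=d+r$, this says $d(2d+r)>1$. As $r<1$, it forces $d>1/2$. Put
$$N=2d+z+3d^2(H-z).$$
By (3) and Lemma 4,
$$\frac{\eta'}H\le\frac{2\sqrt2-N}3+v\left(\frac12-d\right).$$
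The last term is negative, so it suffices to prove $N\ge2\sqrt2$.

If $3d^2\ge1$, then $H\ge z$ gives
$$N\ge2d+H\ge2\sqrt{2dH}\ge2\sqrt2.$$
If $3d^2<1$, then (9) and $H\ge1/d$ give
$$N=2d+(1-3d^2)z+3d^2H\ge d+\frac1d+3d^3.$$
The inequality $(2d-1)^2(d+1)\ge0$ is equivalent to $3d^3\ge\frac94d-\frac34$. Hence
$$N\ge\frac{13}4d+\frac1d-\frac34\ge\sqrt{13}-\frac34>2\sqrt2.$$

*Part (c).* If $z\le a$, then (8) gives $H<\sqrt2$, while $d\le2a=\sqrt2$, so $\eta<2$. Thus $z(x_0)>a$. Since $z'=r-z\le a-z$, for $x>x_0$ we have
$$z(x)\le a+(z(x_0)-a)e^{-(x-x_0)}<z(x_0).$$
So $A(x)=\bar\Phi(z(x))-\bar\Phi(z(x_0))$ is positive for $x>x_0$. By Lemma 2, $Q'=ZA'$ and $Z'=-vZ$. Integration by parts yields
$$Q(x)-Q(x_0)=Z(x)A(x)+\int_{x_0}^xv(y)Z(y)A(y)\,dy>0.$$

*Part (d).* Let $S$ be symmetric. Fix $x_0$ and put $q=Q(x_0)$, which is below $1/2$ because $\tau>0$. Let $y(\sigma)$ be the upper $q$-quantile of $S+\sigma G$. It is convex by the floating body theorem applied to $(S,G)$. Differentiating $\mathbb E\,\Phi((S-y(\sigma))/\sigma)=q$ gives
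$$\mathbb E[S\mid O=y(\sigma)]=y(\sigma)-\sigma y'(\sigma).$$
The right side has derivative $-\sigma y''\le0$ and equals $\tau$ at $\sigma=e^{-x_0}$. At any smaller $\sigma$, every applicant above this quantile is therefore hired. Thus $Q(x)\ge q$ for $x\ge x_0$.

If $S$ is normal, so is $W$. Then $r=K=0$ and $d=z=\tau\sigma/\operatorname{Var}S>0$. Hence $\eta>0$, and (3) and (8) give $\eta'<0$. ∎

#### Proof of Theorem 1

We write $\Delta_\tau(x)=F(x)-x$ for those $\tau>0$ with $\Pr(S>\tau)>0$. For any larger $\tau$, nobody is hired.

*Step 1: the shape of $\Delta_\tau$.* By (1) and Lemma 1(a), or Lemma 1(d) in the normal case, $F'>-1$. Since $\epsilon(PQ)\ge\epsilon(P)>0$, we also have $F'(x)\to\infty$ as $x\to-\infty$.

Suppose $F'(x_0)\ge1$. We claim that $\eta$ is positive and strictly decreasing on $(-\infty,x_0]$. For normal skill this is Lemma 1(d). Otherwise $b\le2$, so $\eta(x_0)\ge1$. By Lemma 1(b), $\eta$ cannot reach the level one from below. Hence $\eta\ge1$ on the whole half-line, and $\eta'<0$ there.

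On this half-line $Q$ is increasing, so $\epsilon(PQ)$ is nonincreasing. By (1), $F'>1$ on $(-\infty,x_0)$. Moreover, $F$ is bounded above by $-\frac12\log L(P)$. Consequently, $\Delta_\tau'$ is positive to the left of some finite point and negative to its right, and $\Delta_\tau\to-\infty$ at both ends of the line.

*Step 2: the critical bar.* The posterior mean is continuous and strictly increasing in $O$, and $O$ has a positive density. Thus $\Delta_\tau(x)$ is strictly decreasing in $\tau$, and so is its maximum over $x$. Define
$$\bar\tau=\sup\{\tau:\max_x\Delta_\tau(x)>0\}.$$

To see that $\bar\tau>0$, let $g(w)=e^{w-w^2/2}$. The sign of $\mathbb E[S\mid O=\sigma]$ is that of $\mathbb E[Sg(S/\sigma)]$. Since $g$ is Lipschitz and $\mathbb ES=0$,
$$\sigma\,\mathbb E[Sg(S/\sigma)]\to\mathbb ES^2>0\qquad\text{as }\sigma\to\infty.$$
Also $\Pr(O\ge\sigma)\ge p_0:=\Pr(S\ge0)\bar\Phi(1)>0$. Choose $\sigma$ so large that $\mathbb E[S\mid O=\sigma]>0$ and $\sigma^2>L(Pp_0)$. Then $\Delta_\tau(-\log\sigma)>0$ for all small $\tau$.

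To see that $\bar\tau<\infty$, fix one such $\tau_0$. For $\tau>\tau_0$, the set $\{\Delta_\tau\ge0\}$ lies in the compact set $\{\Delta_{\tau_0}\ge0\}$. Markov's inequality gives $Q\le\mathbb ES_+/\tau$, and $L(0+)=\infty$. So $\{\Delta_\tau\ge0\}$ is empty for large $\tau$.

*Step 3: convergence.* If $\tau>\bar\tau$, then $\Delta_\tau<0$ everywhere. Every trajectory decreases and has no finite limit, which proves (i).

If $\tau<\bar\tau$, Step 1 shows that $\Delta_\tau$ has exactly two zeros $\bar x<x_*$ and is positive exactly between them. Furthermore, $F'(\bar x)>1$ and $|F'(x_*)|<1$. Set $\bar\sigma^2=e^{-2\bar x}$ and $\sigma_*^2=e^{-2x_*}$. A trajectory that starts below $\bar x$ decreases to $-\infty$.

Since $F(x)+x$ is strictly increasing,
$$x<F(x)<2x_*-x\quad\text{for }\bar x<x<x_*,$$
$$2x_*-x<F(x)<x\quad\text{for }x>x_*.$$
Thus $|F(x)-x_*|<|x-x_*|$ for all $x>\bar x$ other than $x_*$. A trajectory that starts in $(\bar x,2x_*-\bar x)$ therefore stays in a compact subset of that interval. Each of its limit points $y$ satisfies $|F(y)-x_*|=|y-x_*|$, so it converges to $x_*$. This interval corresponds to the variances $(\sigma_*^4/\bar\sigma^2,\bar\sigma^2)$.

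Any trajectory that remains above $\bar x$ either enters $(\bar x,x_*]$ or decreases forever while staying above $x_*$. In both cases it converges to $x_*$. Any other trajectory lands on $\bar x$ or tends to $-\infty$. This proves (ii).

For (iii), it suffices to show that $Q(x)>Q(\bar x)$ for $x>\bar x$, since $F$ then maps $(\bar x,\infty)$ into itself. If $b\le1$, then $F'(\bar x)>1$ gives $\eta(\bar x)>2$, and Lemma 1(c) applies. If $S$ is symmetric, use Lemma 1(d) and $Q'(\bar x)>0$. ∎

#### Proof of Corollary 1

A final hiring rate $q$ produces the variance $L(Pq)$. This is below $\bar\sigma^2=L(P\bar q)$ exactly when $q>\bar q$, so the first claim follows from Theorem 1. Increasing $P$ raises $F$ pointwise, which lowers $\bar x$ and raises $x_*$. The function $Q$ does not depend on $P$ and is increasing on $(-\infty,\bar x]$, so $\bar q$ decreases. ∎

## Appendix B: Proofs for Section 4

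Here $F(x)=\frac b2\log(PQ(x))$.

#### Proof of Proposition 1

*Part (i).* Let $\tau\to0$ with $u=\tau e^{-x}$ in a compact subset of $(0,\infty)$. Since $\mathbb ES=0$ and $\mathbb ES^2=1$, a Taylor expansion gives $e^{-2x}I_1(x,c)\to c-u$, locally uniformly in $(u,c)$. Hence $z\to u$, $Z\to1$ and $r=O(e^x)\to0$. By Lemma 2,
$$Q\to\bar\Phi(u),\qquad\eta\to uh(u),$$
locally uniformly in $u$. We will use the values
$$h(1/3)>1.02,\qquad h(1)>1,\qquad\bar\Phi(1/3)>0.369>1/e.$$

Let $\bar x=\log(3\tau)$, which corresponds to $u=1/3$, and choose $P$ so that $F(\bar x)=\bar x$. Then $F(x)-x$ converges, together with its first derivative, to
$$D(u)=\frac b2\log\frac{\bar\Phi(u)}{\bar\Phi(1/3)}+\log(3u).$$
The function $uD'(u)=1-\frac b2uh(u)$ is strictly decreasing, and it is negative at $u=1/3$ because $b\ge6$. Since $D(1/3)=0$ and $D(0+)=-\infty$, there is a second zero $u_*<1/3$, at which $0<\frac b2u_*h(u_*)<1$. For small $\tau$, this gives a fixed point with $0<F'<1$, which is a stable active steady state.

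For small $\tau$ we also have $F'>1$ for $1/3\le u\le1$, and $\eta>1$ at $u=1$. Lemma 1(b) then gives $\eta>1$, and hence $F'>1$, for all $u\ge1$. So $F(x)<x$ for every $x<\bar x$, and all such points lead to the inactive state.

Fix $\tau$ small enough that also $Q(\bar x)>1/e$. As $\sigma\to0$, the posterior mean converges to $S$ in $L^2$, because its mean squared error is at most $\sigma^2$. Therefore
$$\lim_{x\to\infty}Q(x)=\Pr(S>\tau)=e^{-1-\tau}<Q(\bar x).\tag{10}$$
Thus $F(x)<\bar x$ for all large $x$, which proves (i).

*Part (ii).* Fix $\tau$ and $\bar x$ satisfying (10). The function $Q$ does not depend on $b$ or $P$. We first show that it is increasing for large $x$.

The variable $W$ is $\mathcal N(\mu,1)$ conditioned to exceed $-\lambda$, where $\mu=z-\sigma$ and $\lambda=(1+\tau)/\sigma$. Its mean is increasing in $\mu$. For large $\lambda$, the condition $\mathbb EW=0$ therefore forces $-1<\mu<0$. The truncation point is then at least $\lambda-1$ below $\mu$, so $\mu$, $m_3$ and $1-v$ are all $O(e^{-\lambda^2/3})$. Hence $d=\sigma+\mu-r>0$ for small $\sigma$, and $Q'>0$ by Lemma 2.

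Together with (10), this gives points $\bar x<x'<x''$ with $Q(x')<\min\{Q(\bar x),Q(x'')\}$. For all large $b$, the function $J(x)=\log Q(x)-2x/b$ satisfies the same inequality. By Lemma 1(a) and $Q\le1$, it tends to $-\infty$ at both ends of the line. Choose $-\log P$ strictly between $J(x')$ and $\min\{J(\bar x),J(x'')\}$. The steady state equation $J(x)=-\log P$ then has at least four solutions. ∎

#### Proof of Proposition 2

We construct by induction a centered, finitely supported $S$ with $k$ fixed points at which $|F'|<1$. For $k=0$, take $S=0$.

Given such an $S$, fix $p$ with $b/2<p<\min\{b,1\}$. For small $\delta>0$, let the new skill equal $\delta^{-p}$ with probability $\delta$, and be distributed as $S-\delta^{1-p}/(1-\delta)$ otherwise. It has mean zero. As $\delta\to0$, each $I_j$ converges locally uniformly to its value under $S$. If $k\ge1$, the same follows for $z$, $Q$ and $Q'$ by Section A.1. The $k$ existing fixed points therefore persist, with $|F'|<1$.

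We find one more in the interval $\mathcal J=\{x:|x-\frac b2\log(P\delta)|\le1\}$. Put $R=e^x(\delta^{-p}-\tau)$. Uniformly on $\mathcal J$, $R$ is of order $\delta^{b/2-p}\to\infty$, while $Re^x\to0$. For fixed $\gamma$,
$$e^{-x}I_1(x,\gamma R)=-\tau+o(1)+\delta(\delta^{-p}-\tau)e^{(\gamma-1/2)R^2}.$$
For small $\delta$ this is negative at $\gamma=1/3$ and positive at $\gamma=2/3$. So $R/3<z<2R/3$, and
$$Q=\mathbb E\,\Phi(e^xY-z)=\delta+O(e^{-R^2/20})=\delta(1+o(1)).$$
Since $z$ minimizes the convex function $I_0(x,\cdot)$, we have $Z\le I_0(x,0)\le1$. Also $|r|\le R$, because $|W|\le R$. Lemma 2 gives $|Q'|\le2R\phi(R/3)=o(\delta)$.

Thus $F=\frac b2\log(P\delta)+o(1)$ and $F'=o(1)$ on $\mathcal J$, so $F$ is a contraction of $\mathcal J$ into itself. Its fixed point is new because $\mathcal J$ moves to $-\infty$ as $\delta\to0$. ∎

#### Proof of Theorem 2

Write $q(\sigma)$ for the hiring rate. The variance rises when $P\sigma^{2/b}q(\sigma)<1$ and falls when this quantity exceeds one. It therefore suffices to show that, as $\sigma\to\infty$, the quantity $\sigma^{2/b}q(\sigma)$ tends to zero in case (i) and to infinity in case (ii).

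Given $O=c\sigma$, the posterior is the law of $S$ reweighted by
$$\ell(c,s)=\exp\left(\frac{cs}\sigma-\frac{s^2}{2\sigma^2}\right).$$

*Part (i).* The moment assumption gives $\mathbb E[S\mathbf 1_{S>y}]=o(y^{-2/b})$ as $y\to\infty$. Put $c_\sigma=1+\sqrt{(4/b)\log\sigma}$. The following hold uniformly for $0\le c\le c_\sigma$ as $\sigma\to\infty$.

- For each fixed $s$, $\ell(c,s)\to1$.
- For $s\le\sqrt\sigma$, eventually $\ell(c,s)\le2$.
- For $\sqrt\sigma<s\le\sigma$, we have $\ell(c,s)\le e^{c_\sigma}=\sigma^{o(1)}$.

Since $\mathbb E[S\mathbf 1_{S>\sqrt\sigma}]=o(\sigma^{-1/b})$, dominated convergence gives $\mathbb E[S\ell(c,S)\mathbf 1_{S\le\sigma}]\to0$ and $\mathbb E\,\ell(c,S)\ge1-o(1)$, uniformly in $c$. For large $\sigma$, it follows that
$$\mathbb E[S\mathbf 1_{S\le\sigma}\mid O]\le\tau/2\qquad\text{whenever }0\le O\le c_\sigma\sigma.$$
Also $\mathbb E[S\mid O=0]\to0$, so by monotonicity nobody with $O\le0$ is hired.

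A hired applicant must therefore have $O>c_\sigma\sigma$ or $\mathbb E[S\mathbf 1_{S>\sigma}\mid O]>\tau/2$. By a union bound and Markov's inequality,
$$q(\sigma)\le\bar\Phi(c_\sigma-1)+\Pr(S>\sigma)+\frac2\tau\mathbb E[S\mathbf 1_{S>\sigma}]=o(\sigma^{-2/b}).$$

*Part (ii).* Choose $\gamma<2/b$ and $\delta\in(0,1)$ with $(1-\delta^2)\gamma>\alpha-1$, and put $c=\sqrt{2\gamma\log\sigma}$. For $(1-\delta)c\sigma<s\le c\sigma$,
$$\ell(c,s)=\exp\left(\tfrac12c^2-\tfrac12(c-s/\sigma)^2\right)\ge\sigma^{(1-\delta^2)\gamma}.$$
By the tail assumption, the contribution of these skills to $\mathbb E[(S-\tau)\ell(c,S)]$ is at least a positive constant times
$$(c\sigma)^{1-\alpha}\sigma^{(1-\delta^2)\gamma},$$
which tends to infinity. For large $\sigma$, skills below $\tau$ have $\ell\le2$ and contribute at least $-2\,\mathbb E(\tau-S)_+$. All other contributions are nonnegative.

Hence every applicant with $O\ge c\sigma$ is hired once $\sigma$ is large, and
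$$q(\sigma)\ge\Pr(S\ge0)\,\bar\Phi(c)=\sigma^{-\gamma+o(1)}.$$
Since $\gamma<2/b$, we conclude that $\sigma^{2/b}q(\sigma)\to\infty$. ∎
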